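\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{myprob}{Problem}[section]
\newtheorem{mythm}{Theorem}[section]
\newtheorem{mycor}{Corollary}[section]
\newtheorem{mydef}{Definition}[section]
\newtheorem{mylem}{Lemma}[section]
\newtheorem{myassump}{Assumption}[section]
\newtheorem{myremark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cY}{\mathcal{Y}}

\title{\bf A Sharp Noise Threshold for Deterministic Limits in Partially Observed Mean Field Games with Linear Dynamics and Bounded Cost Coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}

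\begin{document}
\maketitle

\noindent{\bf Abstract:}\quad We study the $N$ followers of a partially observed Stackelberg game whose leader does not observe them. Their states are linear and uncoupled. Their costs are quadratic, with targets that are bounded Lipschitz functions of the state average. Each follower sees a linear function of that average, on whose velocity the controls act directly, through private white noise of level $f_N$, where $N^{-1/2}\ll f_N\le 1$. Suppose that $f_N^2(\log N)^3\to\kappa\in[0,\infty]$. If $\kappa>0$, the limits of the state average along approximate Nash equilibria are exactly the deterministic mean field equilibria. This needs no monotonicity or uniqueness, and it covers nonlinear and asymmetric strategies. If $\kappa=0$, every weak (sunspot) equilibrium is a limit, although there is no common noise and no public signal. Both facts follow from an exact formula. The least asymptotic Nash gap that produces a weak equilibrium which becomes random at time $\tau$ is $\kappa/(4\alpha^2\tau^2)$, where $\alpha$ is an explicit matrix norm. We illustrate the formula with a sticky price model.

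\section{Introduction}

The theory of {\it mean field games} (MFGs) of Huang et al. \cite{HMC} and Lasry and Lions \cite{LL} replaces the average of a large population by a limiting path. Without common noise this path is usually taken to be deterministic. However, equilibria of the finite games may have random limits, called {\it weak equilibria}. Lacker \cite{L16} and Fischer \cite{Fi} analyzed such limits for open-loop games, and Lacker \cite{L20} proved that limits of closed-loop equilibria are weak equilibria. Converse results for closed-loop games, in models with common noise, were obtained by Lacker and Le Flem \cite{LLF} and Djete \cite{Dj}. Delarue and Foguen Tchuendom \cite{DF} found a random limit in a {\it linear-quadratic} (LQ) game with a nonlinear dependence on the mean. In these works the players have information in common on which they can coordinate.

Under partial observation there may be no such information. \c Sen and Caines \cite{SC} and Bensoussan et al. \cite{BFH} constructed approximate equilibria of partially observed MFGs. Si, Zheng and Shi \cite{SZS} treated an LQ Stackelberg game in which the state average enters the private noisy observation of each follower. They postulate that this average has a deterministic limit, so that observing it tells a follower nothing. They verify that the resulting strategies form an approximate equilibrium, and they propose nonlinear models for further study. Such a verification does not show that the postulate holds for other equilibria. In the finite game every action affects what the others learn; see Babichenko \cite{Ba} for a description of linear equilibria with this feature. Benhabib et al. \cite{BWW} and Chahrour and Gaballo \cite{CG} showed that endogenous signals can support aggregate fluctuations in continuum economies, in the latter case from vanishingly small common shocks.

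In this paper we determine when the deterministic postulate is correct. We use a variant of the model of \cite{SZS}. The state average is absent from the drifts, enters the costs through bounded Lipschitz functions, and is observed through a separate private channel with noise level $f_N\gg N^{-1/2}$. The controls act directly on the velocity of the observed quantity, and the leader does not observe the followers. For this model, with $\kappa=\lim f_N^2(\log N)^3$, the contributions are the following.
\begin{itemize}
\item If $\kappa>0$, the limits of approximate Nash equilibria are exactly the deterministic equilibria. Even a lottery over deterministic equilibria is impossible. This includes every fixed noise level.
\item If $\kappa=0$, every weak equilibrium is such a limit. The followers produce common randomness from their private noises, and they release it at prescribed times while each of them remains almost ignorant of it beforehand.
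\item We compute the cost of this coordination. A weak equilibrium that becomes random at time $\tau$ requires an asymptotic Nash gap of exactly $\kappa/(4\alpha^2\tau^2)$. The lower bound holds for all admissible profiles, and a symmetric profile attains it when it is finite.
\end{itemize}
We know of no earlier threshold of this kind, or exact cost, in the convergence problem for MFGs.

Several ideas in the proofs have a history. That noise makes a small player negligible is the theme of Fudenberg et al. \cite{FLP}. Lacker \cite{L18} used Girsanov's theorem and relative entropy to obtain propagation of chaos for irregular drifts. Lehrer \cite{Le} generated correlation from the play of a repeated game. The deconvolution in Appendix A.5 is the one of Stefanski and Carroll \cite{StC}.

Section 2 states the problem. Section 3 defines the limiting equilibria and reduces the Nash gap to a forecast error. Section 4 contains the main theorems. Section 5 treats sticky prices, and Section 6 concludes. The longer proofs are in the Appendix.

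\section{Problem formulation}

Fix $T>0$ and let $\cC=C([0,T];\RR^n)$, with the supremum norm $|\cdot|_\infty$. We write $|\cdot|$ for Euclidean and operator norms, $\|x\|_Q^2=\langle Qx,x\rangle$, $|\varphi|_{[0,t]}$ for the norm of $L^2(0,t)$, and $\|U\|_2=(\E|U|^2)^{1/2}$. The average of a family $(y_i)_{i\le N}$ is $y^{(N)}$. The letter $C$ denotes constants independent of $N$.

The leader has a linear state $x_0$, driven by its own control and its own noises. It announces a square integrable control $u_0$ based on a noisy observation of $x_0$. Thus $(x_0,u_0)$ is independent of the followers. As in \cite{SZS}, it acts on their dynamics through $\E x_0$. We fix $u_0$ and put $b(t)=F\E x_0(t)+\bar b$.

The state and the two observations of follower $i$ satisfy
\begin{equation}\label{state}
\left\{\begin{aligned}
dx_i&=[Ax_i+Bu_i+b(t)]\,dt+\sigma\,dW_i+\bar\sigma\,d\overline W_i, & x_i(0)&=\xi\in\RR^n,\\
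dY_i&=Hx_i\,dt+d\overline W_i, & Y_i(0)&=0,\\
dZ_i&=Ix^{(N)}dt+f\,dV_i, & Z_i(0)&=0.
\end{aligned}\right.
\end{equation}
Here $W_i,\overline W_i,V_i$, $1\le i\le N$, are independent standard Brownian motions and $f=f_N$ is a positive number. All matrices are constant. The matrix $I$ need not be the identity, which we denote by $\mathrm{Id}$. The costs are
\begin{align}
\cJ_i&=\E\Big\{\int_0^T\big(\|x_i-\Gamma(t,x^{(N)})\|_Q^2+\|u_i\|_R^2+2\langle Sx_i,u_i\rangle\big)dt+\|x_i(T)-\Gamma_1(x^{(N)}(T))\|_G^2\Big\},\label{cost}\\
\cJ_0&=\E\int_0^T\big(\|x_0-\Gamma_0(x^{(N)})\|_{Q_0}^2+\|u_0\|_{R_0}^2\big)dt.\label{cost0}
\end{align}

\begin{myassump}\label{A}
(i) The weights are symmetric, $R>0$, $G\ge0$ and $Q-S^\top R^{-1}S\ge0$.

(ii) The functions $\Gamma,\Gamma_0,\Gamma_1$ are measurable, bounded, and Lipschitz in the state variable uniformly in $t$.

(iii) $\alpha:=|IBR^{-1/2}|>0$.

(iv) $f_N\le1$, $\varrho:=1/(f_N\sqrt N)\to0$, and $f_N^2(\log N)^3\to\kappa\in[0,\infty]$.
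\end{myassump}
This assumption is in force throughout. All results also hold along subsequences of $N$.

We define strategies through the state decomposition used in \cite{SZS}. Let $Y_i^\circ$ be the first observation when $u_i=0$. A follower who remembers his actions can compute it from $Y_i$. Put $\cF^i_t=\sigma\{Y_i^\circ(s),Z_i(s):s\le t\}$. An {\it admissible strategy} is a progressively measurable functional $u_i(t,Y_i^\circ,Z_i)$ of at most linear growth in the running supremum of its arguments. The growth constant is arbitrary and may depend on $N$. No continuity is required.

Let $\PP^0$ be the measure under which the coordinates $W_i,\overline W_i,Z_i/f$ are independent Brownian motions. A profile $u=(u_1,\dots,u_N)$ defines the states as functionals of these coordinates. It also defines the measure $\PP$ under which each $Z_i$ has drift $Ix^{(N)}$. Indeed, the Girsanov exponential of a drift of linear growth is a martingale \cite[Corollary 3.5.16]{KS}. Under $\PP$ the system \eqref{state} holds and all moments are finite. The {\it Nash gap} of the profile is
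\[
\varepsilon(u)=\max_i\varepsilon_i(u),\qquad \varepsilon_i(u)=\cJ_i(u)-\inf_{v_i}\cJ_i(v_i,u_{-i}).
\]
After a deviation, the other followers apply their strategies to the observations they actually receive.

\begin{myprob}\label{P}
Decide whether the state average can have a random limit when $\varepsilon(u^N)\to0$. More generally, find the least Nash gap with which a given random equilibrium of the limiting game can be produced.
\end{myprob}

\section{Limiting equilibria}

\subsection{State decomposition}

Let $P$ solve the standard Riccati equation (see \cite[Chapter 6]{YZ})
\[
\dot P+PA+A^\top P+Q-K^\top RK=0,\quad P(T)=G,\qquad K:=R^{-1}(B^\top P+S).
\]
Let $\Phi$ be the transition matrix of $A-BK$, and set
\[
(\cY w)(t)=\int_0^t\Phi(t,s)Bw(s)\,ds,\qquad \cE(w)=\E\int_0^T\|w(t)\|_R^2\,dt.
\]
Let $x_i^*$ be the state under the control $u_i^*=-K\hat x_i^*$, where $\hat x_i^*$ is the Kalman--Bucy estimate of $x_i^*$ from $Y_i^\circ$. Put $e_i=x_i^*-\hat x_i^*$ and $z^\circ=\E x_i^*$. The pairs $(x_i^*,e_i)$ are independent and Gaussian, and their law does not depend on the profile. Every admissible strategy can be written uniquely as
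\begin{equation}\label{dec}
u_i=u_i^*+w_i-K\cY w_i,\qquad\text{and then}\qquad x_i=x_i^*+\cY w_i .
\end{equation}
The map $u_i\mapsto w_i$ is a bijection of the admissible class, so we use $w_i$ as the strategy. For $z\in\cC$ define
\[
\theta_t(z)=R^{-1}B^\top\Big\{\int_t^T\Phi(s,t)^\top\big[Q\Gamma(s,z(s))-P(s)b(s)\big]ds+\Phi(T,t)^\top G\Gamma_1(z(T))\Big\}.
\]
This functional is bounded and Lipschitz on $\cC$, uniformly in $t$.

\begin{mylem}\label{Lcost}
For every profile,
\begin{equation}\label{sq}
\cJ_i=\cE\big(w_i-\theta(x^{(N)})\big)+2\E\int_0^T\langle w_i,RKe_i\rangle dt+\E\Upsilon(x_i^*,x^{(N)}).
\end{equation}
Here $\Upsilon$ is a fixed function on $\cC\times\cC$. Both $|\Upsilon(x,z)|$ and its Lipschitz constant in $z$ are at most $C(1+|x|_\infty)$.
\end{mylem}

\begin{proof}
Apply It\^o's formula to $\langle Px_i,x_i\rangle$. Up to a constant, the terms of \eqref{cost} without $\Gamma$ and $\Gamma_1$ equal $\E\int_0^T(\|u_i+Kx_i\|_R^2+2\langle x_i,Pb\rangle)dt$. By \eqref{dec}, $u_i+Kx_i=w_i+Ke_i$. In the terms linear in $x_i$, substitute $x_i=x_i^*+\cY w_i$. By Fubini's theorem, $\cY w_i$ contributes $-2\E\int_0^T\langle w_i,R\theta_t(x^{(N)})\rangle dt$. Now complete the square.
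\end{proof}

\subsection{Deterministic and weak equilibria}

Suppose that $x^{(N)}$ is replaced by an exogenous process $X$, adapted to a public filtration $(\cG_t)$ that is independent of the follower's noises. By \eqref{sq}, the best response is $w(t)=\E[\theta_t(X)|\cG_t]$. The conditional mean of the resulting state is $z^\circ+\cY w$. This leads to the following form of the notion of weak solution in \cite{CDL,L20}.

\begin{mydef}
A {\it weak equilibrium} is the law $m$ on $\cC$ of a process $X$, on some filtered probability space $(\Omega',(\cG_t),\PP')$, such that
\begin{equation}\label{weak}
X=z^\circ+\cY\bar w,\qquad \bar w(t)=\E'[\theta_t(X)|\cG_t]\quad\text{for a.e. }t,
\end{equation}
with $\bar w$ progressively measurable. A {\it deterministic equilibrium} is a path $z\in\cC$ with $z=z^\circ+\cY\theta(z)$.
\end{mydef}

Deterministic equilibria exist by Schauder's theorem, and they form a compact set. For a law $m$ on $\cC$, let
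\[
\tau(m)=\sup\{t\in[0,T]:\text{the marginal of $m$ at each time $s<t$ is a point mass}\}.
\]
Then $\tau(m)<T$ unless $m$ is a point mass.

\subsection{Removing one follower}

Put
\[
X^N=z^\circ+\cY w^{(N)},\qquad X^N_{-i}=X^N-\cY w_i/N .
\]
The process $X^N_{-i}$ depends only on the coordinates of the followers other than $i$. Since $x^{(N)}-X^N=x^{*(N)}-z^\circ$, we have
\begin{equation}\label{lln}
\E|x^{(N)}-X^N|_\infty^2\le C/N,\qquad \E|X^N-X^N_{-i}|_\infty^2\le C\cE(w_i)/N^2 .
\end{equation}
Define $\PP_i$ as $\PP$ was defined, but give $Z_i$ the drift $IX^N_{-i}$ and give each $Z_j$, $j\ne i$, the drift $I(x^{(N)}-x_i/N)$. This measure does not depend on the strategy of follower $i$. Write $\E_i$ for its expectation.

\begin{mylem}\label{Lcav}
(i) Under $\PP_i$ we have $dZ_i=IX^N_{-i}dt+f\,dV_i'$, where $(W_i,\overline W_i,V_i')$ is a Brownian motion independent of the coordinates of the other followers.

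(ii) If $\cE(w_i)\le C_0$, the total variation distance between $\PP$ and $\PP_i$ is at most $C\varrho$. Moreover, for every random vector $U$ with $|U|\le1$ and every $\sigma$-field $\mathcal H$,
\begin{equation}\label{transfer}
\Big|\,\|\E[U|\mathcal H]\|_{L^2(\PP)}-\|\E_i[U|\mathcal H]\|_{L^2(\PP_i)}\Big|\le C\varrho .
\end{equation}
The constant $C$ depends on the profile only through $C_0$.
\end{mylem}

The next lemma identifies the Nash gap with the distance from $w_i$ to the follower's own forecast
\[
\hat\theta_i(t)=\E[\theta_t(x^{(N)})|\cF^i_t].
\]

\begin{mylem}\label{Lgap}
Every profile satisfies $\cE(w_i)\le C(1+\varepsilon_i(u))$. For each $C_0$,
\begin{equation}\label{gap}
\varepsilon_i(u)=\cE(w_i-\hat\theta_i)+o(1)\qquad(N\to\infty),
\end{equation}
uniformly over $i$ and over profiles with $\cE(w_i)\le C_0$.
\end{mylem}

Both lemmas are proved in the Appendix. If $\max_i\cE(w_i)$ is bounded, then $X^N$ is bounded in $L^2(\Omega;H^1(0,T))$. By \eqref{lln}, the laws of $x^{(N)}$ are then tight on $\cC$. In particular, they are tight whenever the Nash gaps are bounded.

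\section{$\varepsilon$-Nash equilibria analysis}

For a law $m$ on $\cC$ that is not a point mass, define
\begin{equation}\label{price}
\mathfrak p(m)=\frac{\kappa}{4\alpha^2\tau(m)^2}.
\end{equation}
We set $\mathfrak p(m)=0$ if $\kappa=0$, and $\mathfrak p(m)=\infty$ if $\kappa>0$ and $\tau(m)=0$. The next two theorems answer Problem \ref{P}.

\begin{mythm}\label{T1}
Let Assumption \ref{A} hold, and let $m$ be a law on $\cC$ that is not a point mass.

(i) If $u^N$ are admissible profiles under which $x^{(N)}$ converges in law to $m$, then
\[
\liminf_{N\to\infty}\varepsilon(u^N)\ge\mathfrak p(m).
\]

(ii) If $m$ is a weak equilibrium and $\mathfrak p(m)<\infty$, there are symmetric admissible profiles $u^N$ under which $x^{(N)}$ converges in law to $m$ and $\varepsilon(u^N)\to\mathfrak p(m)$.
\end{mythm}

\begin{mythm}\label{T2}
Let Assumption \ref{A} hold. Let $\mathcal L$ be the set of subsequential limits of the laws of $x^{(N)}$ under admissible profiles with $\varepsilon(u^N)\to0$.

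(i) If $\kappa>0$, then $\mathcal L$ consists exactly of the point masses at deterministic equilibria.

(ii) If $\kappa=0$, then $\mathcal L$ contains every weak equilibrium.
\end{mythm}

\begin{myremark}
The following heuristic explains \eqref{price}. Suppose that a fluctuation $\Delta$ of $Ix^{(N)}$ grows like $e^{\lambda t}$. A follower sees it with signal-to-noise ratio $|\Delta|/(f\sqrt{2\lambda})$. If his control has standard deviation $\varsigma$, its mean responds by at most $\varsigma$ times this ratio. Hence $\lambda\le\alpha\varsigma/(f\sqrt{2\lambda})$. To grow from $N^{-1/2}$ to a visible size by time $\tau$, one needs $\lambda\approx\log N/(2\tau)$. The energy spent is then $\varsigma^2\tau\approx f^2(\log N)^3/(4\alpha^2\tau^2)$.
\end{myremark}

The proofs rest on three lemmas, which are proved in the Appendix. The first bounds what can be learned from a weak signal. It contains a weight, because the signal may be strong on a rare event.

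\begin{mylem}\label{Lweak}
Let $D$ be a random element of $L^2(0,t)$, let $U$ be a random vector, and let $\varpi\in[0,1]$ be a random variable with $\E\varpi>0$ and $\E\varpi|U|^2<\infty$. Let $dZ=D\,ds+dV$ on $[0,t]$, where $V$ is a Brownian motion independent of $(D,U,\varpi)$. Suppose that $|D-\bar D|_{[0,t]}\le r$ on $\{\varpi>0\}$ for a deterministic $\bar D$. Then
\[
\|\E[\varpi U|Z]\|_2^2\le\frac{e^{5r^2}}{\E\varpi}\Big\{\E\big[\varpi|U|^2\big]\,\E\big[\varpi|D-\bar D|_{[0,t]}^2\big]+|\E\varpi U|^2\Big\}.
\]
\end{mylem}

The second is a law of large numbers for arbitrary strategies. It uses no equilibrium property. Put
\[
\varsigma(t)^2=\frac1N\sum_{i=1}^N\E\|w_i(t)-\E w_i(t)\|_R^2 .
\]

\begin{mylem}\label{Lconc}
Let $\kappa>0$, $\tau\in(0,T]$ and $0<E_0<\kappa/(4\alpha^2\tau^2)$. Consider profiles with $\max_i\cE(w_i)$ bounded in $N$, and times $t_N\le\tau$ with $\int_0^{t_N}\varsigma^2dt\le E_0$. Then there are deterministic paths $z_N$ such that, for every $\delta>0$,
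\[
\sup_{t\le t_N}\PP\big(|X^N(t)-z_N(t)|+|X^N-z_N|_{[0,t]}>\delta f\big)\to0 .
\]
\end{mylem}

The third is the matching construction.

\begin{mylem}\label{Lbuild}
Let $m$ be a weak equilibrium that is not a point mass, with $\mathfrak p(m)<\infty$. For every $\delta\in(0,1/10]$ there are symmetric admissible profiles $u^N$ such that
\[
\limsup_{N\to\infty}\varepsilon(u^N)^{1/2}\le\big((1+\delta)\mathfrak p(m)\big)^{1/2}+C\delta^{1/8},\qquad
\limsup_{N\to\infty}d_{\rm BL}\big(\mathrm{Law}(x^{(N)}),m\big)\le C\delta^{1/2}.
\]
Here $d_{\rm BL}$ is the bounded Lipschitz distance, and $C$ does not depend on $\delta$.
\end{mylem}

\begin{proof}[Proof of Theorem \ref{T1}]
(i) Suppose that $\varepsilon(u^N)\to\varepsilon_0<\mathfrak p(m)$ along a subsequence. Then $\kappa>0$, and $\max_i\cE(w_i)$ is bounded by Lemma \ref{Lgap}. Choose $\tau\in(\tau(m),T]$ and $E_0$ with $\varepsilon_0<E_0<\kappa/(4\alpha^2\tau^2)$. Let $t_N$ be the largest $t\le\tau$ with $\int_0^t\varsigma^2ds\le E_0$.

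By Lemma \ref{Lconc}, \eqref{lln} and Lemma \ref{Lcav}(ii), $|X^N_{-i}-z_N|_{[0,t_N]}/f\to0$ in $\PP_i$-probability, uniformly in $i$. A deterministic drift moves Wiener measure by at most its $L^2$ norm in total variation. Condition on the other followers and use Lemma \ref{Lcav}. It follows that the joint law of $X^N_{-i}$ and $(Y_i^\circ,Z_i)|_{[0,t_N]}$ is within $o(1)$ of a product law in total variation, under $\PP_i$ and hence under $\PP$. Since $\theta$ is bounded and Lipschitz,
\[
\max_i\sup_{t\le t_N}\|\hat\theta_i(t)-\E\theta_t(x^{(N)})\|_2\to0 .
\]
Together with \eqref{gap}, this gives
\[
\int_0^{t_N}\varsigma^2dt\le\frac1N\sum_i\E\int_0^{t_N}\|w_i-\E\theta_t(x^{(N)})\|_R^2\,dt\le\varepsilon_0+o(1).
\]
Thus $t_N=\tau$ for large $N$. By Lemma \ref{Lconc} and \eqref{lln}, $x^{(N)}(t)-z_N(t)\to0$ in probability for each $t\le\tau$. So the marginals of $m$ up to time $\tau$ are point masses. This contradicts $\tau>\tau(m)$.

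(ii) Let $\delta\to0$ in Lemma \ref{Lbuild} and take a diagonal sequence. Then the laws converge to $m$ and $\limsup\varepsilon(u^N)\le\mathfrak p(m)$. Part (i) gives the reverse inequality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
Let $z$ be a deterministic equilibrium and take $w_i=\theta(z)$ for all $i$. Then $X^N=z$, so $\varepsilon(u^N)\to0$ by \eqref{lln} and \eqref{gap}. Hence the point mass at $z$ belongs to $\mathcal L$ for every $\kappa$. Together with Theorem \ref{T1}(ii), this proves (ii).

Now let $\kappa>0$ and $m\in\mathcal L$. By Theorem \ref{T1}(i), $m$ is the point mass at some path $z$. Then $\cE(\hat\theta_i-\theta(z))\to0$ uniformly in $i$. By \eqref{gap}, the same is true of $\cE(w_i-\theta(z))$. Passing to the limit in $X^N=z^\circ+\cY w^{(N)}$ gives $z=z^\circ+\cY\theta(z)$.
\end{proof}

The threshold also determines how the leader should evaluate an announcement. Let $J_0(u_0,z)$ be the cost \eqref{cost0} with $x^{(N)}$ replaced by a path $z$. Let $\mathcal V_N(u_0,\varepsilon)$ be the supremum of $\cJ_0$ over the profiles with Nash gap at most $\varepsilon$.

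\begin{mycor}
Let Assumption \ref{A} hold and fix $u_0$. If $\kappa>0$, then
\[
\lim_{\varepsilon\downarrow0}\limsup_{N\to\infty}\mathcal V_N(u_0,\varepsilon)=\max\{J_0(u_0,z):z\text{ is a deterministic equilibrium}\},
\]
and the same holds with $\liminf$. If $\kappa=0$, then $\liminf_N\mathcal V_N(u_0,\varepsilon)\ge\int J_0(u_0,z)\,m(dz)$ for every $\varepsilon>0$ and every weak equilibrium $m$.
\end{mycor}

\begin{proof}
By independence, $\cJ_0=\E J_0(u_0,x^{(N)})$, and $J_0(u_0,\cdot)$ is bounded and continuous. The profiles constructed above give the lower bounds. For the upper bound, take nearly maximizing profiles along a diagonal sequence with $\varepsilon\to0$. Then use tightness and Theorem \ref{T2}(i).
\end{proof}

\section{Applications to product planning with sticky prices}

We adapt the example of \cite{SZS}. A local manufacturer chooses its output $q_i$, and its price obeys
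\[
dp_i=s\big[\omega(a-q_i)+(1-\omega)\E p_0-p_i\big]dt+\sigma\,dW_i+\bar\sigma\,d\overline W_i .
\]
Here $p_0$ is the price at the headquarters, $s>0$ and $0<\omega\le1$. The manufacturer observes $p_i$ with noise. It also has a private reading $dZ_i=p^{(N)}dt+f\,dV_i$ of the price index. Its cost is
\[
\E\Big\{\int_0^T\big(Q|p_i-\eta|^2-\langle p_i,q_i\rangle+R|q_i|^2\big)dt+G\big|p_i(T)-\eta-\rho(p^{(N)}(T)-\bar z)\big|^2\Big\},
\]
with positive numbers $Q,R,G$ and $4QR\ge1$. The function $\rho$ is odd, bounded and Lipschitz. It describes how the closing reference price follows the index. The constant $\bar z$ is the terminal value of the equilibrium when $\rho=0$. In this model $\alpha^2=s^2\omega^2/R$.

Put $k(t)=G\alpha^2\Phi(T,t)^2$ and $k_\tau=\int_\tau^Tk(t)\,dt$. In terms of $y=X(T)-\bar z$, the system \eqref{weak} reduces to
\[
y=\int_0^Tk(t)\,\E'[\rho(y)|\cG_t]\,dt .
\]
Deterministic equilibria are the solutions of $y=k_0\rho(y)$. Suppose that $y_*=k_\tau\rho(y_*)\neq0$ for some $\tau\in(0,T)$. A fair coin tossed at time $\tau$, with $y=\pm y_*$, then gives a weak equilibrium $m$ with $\tau(m)=\tau$. By Theorem \ref{T1}, the least asymptotic Nash gap that produces it is
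\[
\frac{\kappa R}{4s^2\omega^2\tau^2}.
\]
For a given date $\tau$, stickier prices make such a swing of the index more costly.

For a single product, take $\rho(y)=\tanh(\beta y)$. Then $y_*$ exists whenever $\beta k_\tau>1$.

With two products, the threshold matters even when the deterministic equilibrium is unique. Keep the same scalar coefficients, identify $\RR^2$ with $\mathbb C$, and fix $\tau\in(0,T)$. Choose a smooth function $\chi:[0,\infty)\to\mathbb C\setminus\{0\}$ that equals $1$ outside $[1/2,2]$ and has $\chi(1)=1-k_0/k_\tau$. Put
\[
\rho(y)=(1-\chi(|y|))\,y/k_0 .
\]
The equation $y=k_0\rho(y)$ has only the solution $y=0$, while every unit vector solves $y_*=k_\tau\rho(y_*)$. If $\kappa>0$, then $p^{(N)}(T)\to\bar z$ in probability along every sequence of profiles with vanishing Nash gap. If $\kappa=0$, there is such a sequence along which $|p^{(N)}(T)-\bar z|\to1$ in probability.

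\section{Conclusion}

For linear uncoupled dynamics and bounded cost coupling, the deterministic postulate describes all approximate equilibria as long as the noise on the state average is at least of order $(\log N)^{-3/2}$. Between this order and $N^{-1/2}$, every weak equilibrium appears. At the threshold, formula \eqref{price} gives the exact cost of each one.

Some questions remain. For $\kappa=0$ we do not claim that weak equilibria are the only limits, since the followers might keep different beliefs about a common random variable. Our construction gives approximate equilibria, and we do not know which weak equilibria are limits of exact ones. The proofs use the boundedness of the targets to make rare events harmless, so they do not cover globally linear targets. Coupling in the drift and the case $IB=0$ are also left open.

\appendix
\section*{Appendix}
\setcounter{section}{1}\setcounter{subsection}{0}\setcounter{equation}{0}

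\subsection{Proof of Lemma \ref{Lcav}}

\begin{proof}
The density $d\PP_i/d\PP^0$ is a product of two factors. The first depends only on the coordinates of the other followers. When those are fixed, the second is a Cameron--Martin density for $Z_i$. This proves (i).

By Girsanov's theorem and \eqref{lln}, the relative entropy of $\PP$ with respect to $\PP_i$ is
\[
\frac1{2f^2}\,\E\int_0^T\Big(\frac{N-1}{N^2}|Ix_i|^2+|I(x^{(N)}-X^N_{-i})|^2\Big)dt\le C\varrho^2 .
\]
Let $\psi$ and $\psi'$ be the square roots of the densities of $\PP$ and $\PP_i$ with respect to $\PP^0$. The squared Hellinger distance $\E^0(\psi-\psi')^2$ is at most the relative entropy. This gives the bound in total variation.

Put $a=\E^0[U\psi^2|\mathcal H]$ and $c=\E^0[\psi^2|\mathcal H]^{1/2}$, and define $a',c'$ in the same way from $\psi'$. Put $d=\E^0[(\psi-\psi')^2|\mathcal H]^{1/2}$. Then
\[
|a-a'|\le(c+c')d,\qquad |c-c'|\le d,\qquad |a|\le c^2,\qquad |a'|\le c'^2 .
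\]
If $c\ge c'$, we get $|a/c-a'/c'|\le|a-a'|/c+c'(c-c')/c\le3d$. The other case is symmetric. By Bayes' formula, the two norms in \eqref{transfer} are the $L^2(\PP^0)$ norms of $a/c$ and $a'/c'$. This proves \eqref{transfer}.
\end{proof}

\subsection{Proof of Lemma \ref{Lgap}}

\begin{proof}
By \eqref{sq}, $\cJ_i\ge\frac12\cE(w_i)-C$, and the strategy $w_i=0$ costs at most $C$. This proves the first claim. It also shows that only deviations with $\cE(w_i)$ below a fixed constant matter. Fix the strategies of the other followers. The errors below are uniform over those strategies and over all $w_i$ with $\cE(w_i)$ below a fixed constant.

Under $\PP_i$, the process $Z_i$ is independent of $(W_i,\overline W_i)$. Hence $\E_i[e_i(t)|\cF^i_t]=0$. The vector $e_i(t)$ has the same Gaussian law under $\PP$ and $\PP_i$. Truncate it at the level $\varrho^{-1/2}$ and apply \eqref{transfer}. This gives $\sup_t\|\E[e_i(t)|\cF^i_t]\|_2\to0$, so the middle term of \eqref{sq} is $o(1)$. Similarly, \eqref{lln}, the total variation bound and a truncation give
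\[
\E\Upsilon(x_i^*,x^{(N)})=c_i+o(1),\qquad c_i:=\E_i\Upsilon(x_i^*,X^N_{-i}).
\]
Let $w_i^\sharp(t)$ be a bounded progressively measurable version of $\E_i[\theta_t(X^N_{-i})|\cF^i_t]$. Put
\[
c_i'=\E_i\int_0^T\|w_i^\sharp-\theta_t(X^N_{-i})\|_R^2\,dt .
\]
Neither $c_i$ nor $c_i'$ depends on $w_i$. Apply \eqref{transfer} to a multiple of $R^{1/2}\theta_t(X^N_{-i})$, once with $\cF^i_t$ and once with the full $\sigma$-field. With \eqref{lln}, this gives $\cE(\hat\theta_i-\theta(x^{(N)}))=c_i'+o(1)$. By orthogonality,
\[
\cJ_i=c_i+c_i'+\cE(w_i-\hat\theta_i)+o(1).
\]
So the infimum over deviations is at least $c_i+c_i'-o(1)$. If follower $i$ plays $w_i^\sharp$, the total variation bound gives $\cE(w_i^\sharp-\theta(x^{(N)}))=c_i'+o(1)$, and his cost is $c_i+c_i'+o(1)$. This proves \eqref{gap}.
\end{proof}

\subsection{Proof of Lemma \ref{Lweak}}

\begin{proof}
Write $|\cdot|$ for $|\cdot|_{[0,t]}$ when applied to $D$. Subtracting a deterministic function from $D$ does not change $\sigma(Z)$, so we may assume that $\E[\varpi D]=0$. Then $|D|\le2r$ on $\{\varpi>0\}$, and
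\[
\E[\varpi|D|^2]\le\E[\varpi|D-\bar D|^2]\le r^2\,\E\varpi .
\]
Let $\E_Z$ denote integration in $Z$ under Wiener measure, and let $\E_D$ denote integration in $(D,U,\varpi)$. Put $\mathsf L=\exp(\int_0^t\langle D,dZ\rangle-\frac12|D|^2)$. Bayes' formula gives
\[
\|\E[\varpi U|Z]\|_2^2=\E_Z\frac{|\E_D[\varpi U\mathsf L]|^2}{\E_D\mathsf L}.
\]
By Jensen's inequality with the weight $\varpi$, we have $\E_D\mathsf L\ge\E_D[\varpi\mathsf L]\ge e^{-r^2/2}\E\varpi$. Next, $\E_Z(\mathsf L-1)=0$ and $\E_Z(\mathsf L-1)^2=e^{|D|^2}-1$. By the Cauchy--Schwarz inequality,
\[
\E_Z|\E_D[\varpi U\mathsf L]|^2\le|\E\varpi U|^2+\E[\varpi|U|^2]\,\E[\varpi(e^{|D|^2}-1)].
\]
Finally, $e^{|D|^2}-1\le e^{4r^2}|D|^2$ on $\{\varpi>0\}$.
\end{proof}

\subsection{Proof of Lemma \ref{Lconc}}

\begin{proof}
The mean and the variance of $X^N$ may be dominated by rare events. We therefore use a bounded Lyapunov function, with a center that follows the bulk of the distribution.

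{\it Step 1: the scale.} For $\gamma\in(0,1/12)$ put
\[
M=(I^\top I+\gamma\,\mathrm{Id})^{1/2},\qquad \alpha_\gamma=(1+\gamma)|MBR^{-1/2}| .
\]
Since $\alpha_\gamma\to\alpha$ as $\gamma\to0$, we can fix $\gamma$ so that $4\alpha_\gamma^2\tau^2E_0\le(1-12\gamma)f^2(\log N)^3$ for large $N$. Let $C_1=2\sup_t|M(A-BK)M^{-1}|$, and define
\[
\lambda=\frac{\log N}{2\tau},\quad k(t)=\frac{\alpha_\gamma\varsigma(t)}{f\sqrt\lambda},\quad \mu(t)=C_1+\frac{4\lambda}3+\frac{k(t)^2}{3\lambda},\quad r(t)^2=N^{-1+2\gamma}\exp\int_0^t\mu\,ds .
\]
By the choice of $\gamma$, we have $\int_0^{t_N}\mu\,dt\le C+(1-4\gamma)\log N$. Hence
\begin{equation}\label{r}
N^{-1/2+\gamma}\le r(t)\le CN^{-\gamma}\qquad(t\le t_N).
\end{equation}
The largest eigenvalue of the quadratic form $\lambda a_2^2+2ka_1a_2$ is $\frac12(\lambda+\sqrt{\lambda^2+4k^2})$. Using $\sqrt x\le(x+9\lambda^2)/(6\lambda)$, we get
\begin{equation}\label{form}
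(\lambda+C_1)a_2^2+2ka_1a_2\le\mu\,(a_1^2+a_2^2)\qquad(a_1,a_2\in\RR).
\end{equation}

{\it Step 2: the Lyapunov function.} For a deterministic path $z_N$, put $\Delta=X^N-z_N$ and
\[
h(t)=(h_1,h_2)=\frac1{fr(t)}\Big(M\Delta|_{[0,t]},\ \lambda^{-1/2}M\Delta(t)\Big)\in L^2(0,t)\times\RR^n .
\]
Let $\Psi(q)=\frac13\big(1-(1-q)_+^3\big)$, and set
\[
\varpi=\Psi'(|h|^2)=(1-|h|^2)_+^2,\qquad \Lambda(t)=\E\Psi(|h|^2),\qquad a_j^2=\E[\varpi|h_j|^2],\qquad \bar h=\E[\varpi h_2].
\]
Then $\E\varpi\ge1-3\Lambda$ and $\PP(|h|\ge1)\le3\Lambda$. We choose $z_N$ as the solution of
\[
\dot z_N=(A-BK)z_N+b+B\,\E w^{(N)}+Nfr\sqrt\lambda\,M^{-1}\bar h,\qquad z_N(0)=\xi .
\]
For fixed $N$, the vector $\bar h(t)$ is a bounded Lipschitz function of $z_N|_{[0,t]}$. So the solution exists by Picard iteration. We have $\Lambda(0)=0$ and
\[
\dot\Delta=(A-BK)\Delta+B(w^{(N)}-\E w^{(N)})-Nfr\sqrt\lambda\,M^{-1}\bar h .
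\]
The function $\Lambda$ is absolutely continuous. Differentiate it, and use that $w_i(t)$ is $\cF^i_t$-measurable. The Cauchy--Schwarz inequality gives, for a.e. $t$,
\begin{equation}\label{dL}
\dot\Lambda\le(\lambda+C_1)a_2^2-\mu(a_1^2+a_2^2)-2N|\bar h|^2+\frac{2k}{(1+\gamma)r}\max_i\|\E[\varpi h_2|\cF^i_t]\|_2 .
\end{equation}

{\it Step 3: what one follower knows.} We claim that, for large $N$,
\begin{equation}\label{know}
\|\E[\varpi h_2|\cF^i_t]\|_2\le(1+\gamma)(ra_1a_2+|\bar h|)+C\varrho\qquad\text{if $t\le t_N$ and $\Lambda(t)\le\gamma/3$.}
\end{equation}
Define $h^{-i}$ like $h$, with $X^N_{-i}$ in place of $X^N$. By \eqref{lln} and \eqref{r}, $\|h-h^{-i}\|_2\le C/(Nfr)\le C\varrho$. The functions $\varpi$, $\varpi h_2$, $\sqrt\varpi\,h_1$ and $\sqrt\varpi\,h_2$ of $h$ are Lipschitz and bounded by one. Consider the five numbers
\[
\|\E[\varpi h_2|\cF^i_t]\|_2,\qquad a_1,\qquad a_2,\qquad|\bar h|,\qquad\E\varpi .
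\]
Each changes by at most $C\varrho$ when $h$ is replaced by $h^{-i}$. By \eqref{transfer}, each changes by at most $C\varrho$ more when $\PP$ is replaced by $\PP_i$.

Under $\PP_i$, the process $Y_i^\circ$ is independent of $(X^N_{-i},Z_i)$, so only $Z_i$ matters in the conditioning. By Lemma \ref{Lcav}(i), Lemma \ref{Lweak} applies with $D=IX^N_{-i}/f$, $\bar D=Iz_N/f$ and $U=h_2^{-i}$. Here $|D-\bar D|_{[0,t]}\le r|h_1^{-i}|$, which is at most $r$ where the weight is positive. Since $r\to0$ and $(1-\gamma)^{-1/2}<1+\gamma$, we obtain \eqref{know}.

{\it Step 4: conclusion.} Combine \eqref{form}, \eqref{dL} and \eqref{know}. As long as $\Lambda\le\gamma/3$,
\[
\dot\Lambda\le\frac{2k}r\big(|\bar h|+C\varrho\big)-2N|\bar h|^2\le\frac{k^2}{2Nr^2}+\frac{Ck\varrho}r .
\]
We have $\int_0^{t_N}k^2dt\le C/f^2$. By \eqref{r}, the integral of the right side is at most $CN^{-\gamma}/f^2$. This tends to zero, because $\kappa>0$ implies $f^{-2}\le C(\log N)^3$. By continuity, $\Lambda$ never reaches $\gamma/3$, and $\sup_{t\le t_N}\Lambda(t)\to0$. On the event $\{|h(t)|<1\}$,
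\[
|\Delta(t)|+|\Delta|_{[0,t]}\le Cfr\sqrt\lambda=o(f).
\]
Since $\PP(|h(t)|\ge1)\le3\Lambda(t)$, the lemma follows.
\end{proof}

\subsection{Proof of Lemma \ref{Lbuild}}

\begin{proof}
Here $\kappa<\infty$, so $f\to0$. In this proof $C$ does not depend on $\delta$, and $o(1)$ refers to $N\to\infty$ with $\delta$ fixed.

The followers first amplify their average noise into a Gaussian variable $\zeta$, and stop while it is still almost invisible to each of them. They then use the state average to publish functions of $\zeta$ at prescribed times.

{\it Step 1: a finite tree.} Let $(X,\bar w)$ satisfy \eqref{weak} with law $m$. The process $\bar w$ is bounded and takes values in the range of $R^{-1}B^\top$, on which $B$ is injective. Hence $\bar w$ is deterministic a.e. on $[0,\tau(m)]$. By the density of simple adapted processes, we can choose
\begin{itemize}
\item times $\tau(m)<\tau<t_1<t_1'<\dots<t_J<t_J'<T$;
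\item $\cG_{t_j}$-measurable random variables $s_j$, each with values in a finite set of integers;
\item a function $\tilde w(t,s)$ on $[0,T]$ times the product of these sets, bounded by $C$, which depends at time $t$ only on the $s_j$ with $t_j'\le t$,
\end{itemize}
such that $\E'\int_0^T\|\tilde w(t,s)-\bar w(t)\|_R^2dt\le\delta$, where $s=(s_1,\dots,s_J)$. Put $\tilde X(s)=z^\circ+\cY\tilde w(\cdot,s)$. Then $\E'|\tilde X(s)-X|_\infty^2\le C\delta$.

Choose a step function $\mathsf s$ on $\RR$ that maps the standard Gaussian law to the law of $s$. Choose real functions $g_j\in C_c^\infty(\RR)$ that agree with its components on a compact set $\mathsf K$ of Gaussian measure at least $1-\delta$.

{\it Step 2: writing and reading.} Choose vectors $\ell,v$ with $|\ell|=\|v\|_R=1$ and $\ell^\top IBv=\alpha$. For a scalar function $\varphi\in H^1(0,T)$ with $\varphi(0)=0$, define the causal linear map $\cW$ by
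\[
\cW\varphi=\frac v\alpha\big[\dot\varphi-\ell^\top I(A-BK)y\big],\qquad y=\cY\cW\varphi .
\]
Then $\ell^\top Iy=\varphi$, and the derivative of $y-Bv\varphi/\alpha$ is bounded by $C|y|$. Gronwall's inequality gives
\begin{equation}\label{write}
\ell^\top I\cY\cW\varphi=\varphi,\qquad|\cY\cW\varphi|_{[0,T]}+|\cW\varphi-v\dot\varphi/\alpha|_{[0,T]}\le C|\varphi|_{[0,T]} .
\end{equation}
Let $L=\log(1/f)$, and fix $\psi_j\in C_c^\infty(t_j,t_j')$ with $|\psi_j|_{[0,T]}=1$. Follower $i$ plays
\begin{equation}\label{strategy}
w_i=\tilde w(\cdot,s^i)+f\,\cW\varphi_i,\qquad\varphi_i=\varphi_i^0+L\sum_{j=1}^Jq_{ij}\psi_j .
\end{equation}
The process $\varphi_i^0$ and the messages $q_{ij}$ are defined in Steps 3 and 4. The follower reads the process
\[
d\eta_i=f^{-1}\ell^\top\big(dZ_i-I\tilde X(s^i)\,dt\big).
\]
At time $t_j'$ he lets $s^i_j$ be the possible value of $s_j$ nearest to $L^{-1}\int\psi_j\,d\eta_i$. These rules are causal, because $\tilde X(s^i)$ uses only the symbols already decoded. Put $\beta_i=\ell^\top V_i$. Before time $t_1$,
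\[
d\eta_i=(\varphi^{0(N)}+\mathsf n)\,dt+d\beta_i,\qquad\mathsf n=f^{-1}\ell^\top I(x^{*(N)}-z^\circ).
\]
The process $\mathsf n$ is centered, Gaussian and independent of the $\beta_i$, and $\|\mathsf n(t)\|_2\le C\varrho$.

{\it Step 3: amplification.} Let $\lambda=\log N/(2\tau)$. Starting from zero, follower $i$ runs
\begin{equation}\label{amp}
d\phi_i=-\lambda\phi_i\,dt+\sqrt{2\lambda}\,d\eta_i,\qquad\dot\pi_i=\lambda\phi_i,\qquad\varphi_i^0=\sqrt{2\lambda}\,\pi_i .
\end{equation}
Put $a_+=\phi^{(N)}+2\pi^{(N)}$, $a_-=\phi^{(N)}-\pi^{(N)}$ and $d\mathsf N=\sqrt{2\lambda}\,(\mathsf n\,dt+d\beta^{(N)})$. Then
\[
da_+=\lambda a_+dt+d\mathsf N,\qquad da_-=-2\lambda a_-dt+d\mathsf N .
\]
If a deterministic function $k$ satisfies $|k(t')|\le e^{-\lambda|t-t'|}$ for some $t$, then
\begin{equation}\label{small}
\lambda\,\E\Big|\int k\,d\mathsf N\Big|^2\le C\Big(\varrho^2+\frac\lambda N\Big)=o(1).
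\end{equation}
In particular $\lambda\sup_t\E a_-(t)^2\to0$. If \eqref{amp} ran until time $\tau$, we would have $\E a_+(\tau)^2\ge(e^{2\lambda\tau}-1)/N=1-1/N$. Since $\phi^{(N)}=(a_++2a_-)/3$ and $\delta\le1/10$, for large $N$ there is a first deterministic time $t_0<\tau$ at which $\E[\phi^{(N)}(t_0)^2]=\delta$.

The followers stop \eqref{amp} at $t_0$. They put $\dot\pi_i=-\lambda\phi_i(t_0)$ on $[t_0,t_0+1/\lambda]$ and keep $\pi_i$ constant afterwards. This erases the trace of the amplification: after time $t_0+1/\lambda$ we have $\pi^{(N)}=-a_-(t_0)$. For $t\le t_0$,
\[
\pi^{(N)}=\tfrac13(a_+-a_-),\qquad a_+(t)=e^{-\lambda(t_0-t)}a_+(t_0)-\int_t^{t_0}e^{-\lambda(t'-t)}d\mathsf N(t'),
\]
and $\E a_+(t_0)^2=9\delta+o(1)$. Therefore \eqref{small} gives
\begin{equation}\label{leak}
\E|\varphi^{0(N)}|_{[0,T]}^2\le C\delta+o(1).
\end{equation}

We now bound the individual effort. For $t\le t_0$ we have $\phi_i-\phi^{(N)}=\chi_i-\chi^{(N)}$, where
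\[
\chi_i(t)=\sqrt{2\lambda}\int_0^te^{-\lambda(t-t')}d\beta_i(t').
\]
This difference is independent of $\phi^{(N)}$, so $\E\phi_i^2\le1+\delta$. Also $\pi_i-\pi^{(N)}=\sqrt{2\lambda}\,(\beta_i-\beta^{(N)})-(\phi_i-\phi^{(N)})$ on $[0,t_0]$. Hence
\begin{equation}\label{effort}
\E|\dot\varphi_i^0|_{[0,T]}^2\le2(1+\delta)\lambda^3(\tau+1/\lambda),\qquad\E|\varphi_i^0|_{[0,T]}^2\le C\lambda^2 .
\end{equation}

{\it Step 4: the messages.} The variable $\zeta=\phi^{(N)}(t_0)/\sqrt\delta$ is standard Gaussian, and
\[
\phi_i(t_0)=\sqrt\delta\,\zeta+\chi_i(t_0)-\chi^{(N)}(t_0).
\]
The $\chi_i(t_0)$ are independent centered Gaussian variables with variance $c_0=1-e^{-2\lambda t_0}\le1$. Write $g_j(x)=\int\hat g_j(y)e^{\mathrm ixy}dy$, and define the real numbers
\[
q_{ij}=\int_{|y|\le L^{1/4}}\hat g_j(y)\exp\Big(\frac{\mathrm iy\,\phi_i(t_0)}{\sqrt\delta}+\frac{c_0y^2}{2\delta}\Big)dy .
\]
They are bounded by a constant times $\exp(\sqrt L/(2\delta))=f^{-o(1)}$. After an integration by parts in \eqref{amp}, we see that \eqref{strategy} is an admissible symmetric profile.

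The average over $i$ of $\exp(\mathrm iy\phi_i(t_0)/\sqrt\delta)$ differs from $\exp(\mathrm iy\zeta-c_0y^2/(2\delta))$ by at most $(1+|y|/\sqrt\delta)N^{-1/2}$ in $L^2(\PP)$. Moreover, $\int_{|y|>L^{1/4}}|\hat g_j|\,dy=O(L^{-2})$ because $g_j\in C_c^\infty$. Therefore
\begin{equation}\label{msg}
L\,\Big\|\frac1N\sum_iq_{ij}-g_j(\zeta)\Big\|_2\le O(L^{-1})+f^{-o(1)}N^{-1/2}\to0 .
\end{equation}
We have $2f^2\lambda^3\tau\to\kappa/(4\tau^2)$, $f\lambda\to0$ and $fL\sup|q_{ij}|\to0$. So \eqref{write} and \eqref{effort} give
\begin{equation}\label{energy}
\limsup_{N\to\infty}\cE(f\cW\varphi_i)\le\frac{(1+\delta)\kappa}{4\alpha^2\tau^2}\le(1+\delta)\mathfrak p(m).
\end{equation}
In particular $\cE(w_i)$ is bounded, and Lemmas \ref{Lcav} and \ref{Lgap} apply.

{\it Step 5: decoding.} Put $s^*=\mathsf s(\zeta)$, which has the law of $s$. Define
\[
X^{\rm id}(s)=\tilde X(s)+fL\sum_js_j\cY\cW\psi_j,\qquad\Xi=\frac{x^{(N)}-X^{\rm id}(s^*)}f=\Xi_1+\Xi_2,
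\]
where
\begin{align*}
\Xi_1&=\frac1{Nf}\sum_i\big(\tilde X(s^i)-\tilde X(s^*)\big),\\
\Xi_2&=\cY\cW\Big[\varphi^{0(N)}+L\sum_j\Big(\frac1N\sum_iq_{ij}-s_j^*\Big)\psi_j\Big]+\frac{x^{*(N)}-z^\circ}f .
\end{align*}
Call follower $i$ {\it exceptional} if $|\int\psi_j\,d\beta_i|\ge L/4$ for some $j$. Let $\nu$ be the fraction of exceptional followers. Then $\E\nu\le2Je^{-L^2/32}=o(f)$. By \eqref{write}, \eqref{leak}, \eqref{msg} and Markov's inequality, the event
\[
\mathcal A=\big\{\zeta\in\mathsf K,\ \ \nu\le\delta^{1/4}f,\ \ |\Xi_2|_{[0,T]}\le\delta^{1/4}\big\}
\]
has probability at least $1-C\sqrt\delta-o(1)$.

We claim that on $\mathcal A$, for large $N$, every follower who is not exceptional decodes $s^*$ correctly. Suppose this is true of the first $j-1$ symbols. Then $|\Xi_1|\le C\nu/f$ on $[0,t_j']$. For such a follower,
\[
\Big|\int\psi_j\,d\eta_i-Ls_j^*\Big|=\Big|\int\psi_j\,\ell^\top I\Xi\,dt+\int\psi_j\,d\beta_i\Big|\le C+\frac L4<\frac L2 .
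\]
So $s^i_j=s_j^*$, and the claim follows by induction. Consequently,
\begin{equation}\label{Xi}
|\Xi|_{[0,T]}\le C\delta^{1/4}\ \text{ on }\mathcal A,\qquad\PP(s^i\ne s^*)\le C\sqrt\delta+o(1).
\end{equation}
Since $fL\to0$, the process $(x^{(N)}-\tilde X(s^*))1_{\mathcal A}$ tends to zero in $L^2(0,T)$. By tightness it tends to zero in $\cC$ in probability. With Step 1, this proves the bound on $d_{\rm BL}$.

{\it Step 6: no follower can predict the later symbols.} On an extension of $\Omega'$, let $Y'$ be a copy of $Y_i^\circ$ and let $V'$ be a Brownian motion, independent of each other and of $\Omega'$. Put $dZ'=IX^{\rm id}(s)\,dt+f\,dV'$. We claim that
\begin{equation}\label{tv}
d_{\rm TV}\big(\mathrm{Law}_{\PP}(s^*,Y_i^\circ,Z_i),\ \mathrm{Law}(s,Y',Z')\big)\le C\delta^{1/4}+o(1).
\end{equation}
Let $s^{-i}$ be the most frequent value among the $s^{i'}$ with $i'\ne i$, with a fixed rule for ties. It is a function of the coordinates of the other followers, and it equals $s^*$ on $\mathcal A$ for large $N$. By \eqref{Xi}, \eqref{lln} and Lemma \ref{Lcav}(ii), the inequality
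\[
|X^N_{-i}-X^{\rm id}(s^{-i})|_{[0,T]}\le C\delta^{1/4}f
\]
holds with $\PP_i$-probability at least $1-C\sqrt\delta-o(1)$. Condition on the other followers and use Lemma \ref{Lcav}(i). Replacing the drift $IX^N_{-i}$ of $Z_i$ by $IX^{\rm id}(s^{-i})$ changes the law of $(s^{-i},Y_i^\circ,Z_i)$ by at most $C\delta^{1/4}+o(1)$. The law of $s^{-i}$ is within $C\sqrt\delta+o(1)$ of the law of $s$. This proves \eqref{tv}.

Put $e_*=\E'\int_0^T\|\bar w-\theta_t(X)\|_R^2dt$. The path $X^{\rm id}(s)$ up to time $t$ is $\cG_t$-measurable. By \eqref{weak}, no causal functional of $(Y',Z')$ predicts $\theta(X)$ with an error smaller than $e_*$. The forecast $\hat\theta_i$ is a bounded causal functional of $(Y_i^\circ,Z_i)$. So \eqref{tv} and Steps 1 and 5 give
\[
\cE\big(\hat\theta_i-\theta(x^{(N)})\big)\ge e_*-C\delta^{1/4}-o(1).
\]
Steps 1 and 5 also give
\[
\cE\big(\tilde w(\cdot,s^i)-\theta(x^{(N)})\big)\le e_*+C\sqrt\delta+o(1).
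\]
The process $\tilde w(\cdot,s^i)$ is $(\cF^i_t)$-adapted. By orthogonality, the difference of the two left sides equals $\cE(\tilde w(\cdot,s^i)-\hat\theta_i)$, which is therefore at most $C\delta^{1/4}+o(1)$. Finally,
\[
\cE(w_i-\hat\theta_i)^{1/2}\le\cE(f\cW\varphi_i)^{1/2}+\cE\big(\tilde w(\cdot,s^i)-\hat\theta_i\big)^{1/2}.
\]
Now \eqref{energy} and \eqref{gap} give the bound on the Nash gap.
\end{proof}

\end{document}
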